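\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bJ}{\mathbf{J}}
\allowdisplaybreaks

\begin{document}

\title{\bf A Short Proof of Asymptotic Normality for Quantile Regression in Partially Linear Varying Coefficient Spatial Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the asymptotic normality of the instrumental variable quantile regression estimator of Dai, Li and Tian (2016). One elementary bound on the check loss, combined with convexity, yields consistency, the rate of convergence and the limit law. No entropy bound, stochastic equicontinuity theorem or argmax theorem is used. The original statement needs repair, because it fails unless the spline error is negligible and it must be studentized when the number of knots grows. The repaired statement is proved with the original covariance matrix. The same argument allows spatial dependence and a growing number of knots. Two examples show why the repairs are needed.
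\end{abstract}

\section{Introduction}

In a spatial autoregressive model each response depends on a weighted average of the others, so one regressor is endogenous. Several estimators address this. Lee (2004) analyzed quasi-maximum likelihood. Chernozhukov and Hansen (2006, 2008) developed the instrumental variable quantile regression (IVQR) estimator for independent data, and Galvao (2011) carried it over to dynamic panels. Su and Yang (2011) derived its limit law in the linear spatial autoregressive model. For exogenous regressors, Wang, Zhu and Zhou (2009) studied spline quantile regression with varying coefficients, and Belloni et al.\ (2019) treated general series. Dai, Li and Tian (2016), henceforth DLT, combined IVQR with B-splines. Their main result, Theorem 3.2, is the asymptotic normality of the resulting estimator.

DLT follow the standard proof, that of Chernozhukov and Hansen. It obtains consistency from a uniform law of large numbers and the argmax theorem. It then needs an approximate first-order condition and the stochastic equicontinuity of a discontinuous score. DLT state the uniform law and the equicontinuity without proof. For ordinary quantile regression, Pollard (1991) and Hjort and Pollard (1993) replaced all these steps by convexity, and Kato (2009) extended that method to criteria indexed by a parameter. However, the second step of IVQR is not convex, so a local expansion does not locate the estimator.

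We show that one estimate closes this gap. After its linear part is removed, the check loss is Lipschitz and vanishes unless the error is small. The contraction inequality therefore bounds its fluctuation at every distance from the true parameter. Convexity is then applied twice, once for the rate and once for the limit law.

The ingredients are classical. The decomposition of the loss is that of Knight (1998), and the convexity step is Lemma 2 of Hjort and Pollard (1993). The contraction inequality, whose short proof we include, is from Ledoux and Talagrand (1991); Belloni and Chernozhukov (2011) used it for rates in quantile regression. We sum over dyadic shells as in Kim and Pollard (1990) and split a dependent sum into independent classes as in Janson (2004).

The theorem of DLT cannot be taken verbatim. Its limit matrices have a fixed size, but for a fixed spline space its part (ii) is false unless the varying coefficients lie in that space. We therefore assume that the spline error, which their proof discards, is $o(n^{-1/2})$. For fixed knots we obtain their conclusion, and for growing knots its studentized form. Remark 1 compares the hypotheses. One point there is assumed and not derived: with several instruments we take the population problem to have a unique solution, a fact that DLT import from Chernozhukov and Hansen.

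Section 2 describes the models. Section 3 recalls the estimator and states the theorems. Section 4 contains the two examples and Section 5 concludes. The proofs are in the Appendix.

\section{The Models}

Fix $\tau\in(0,1)$ and omit it from the parameters. The model is
\begin{equation}\label{model}
y_i=\rho_0d_i+X_i^\top\beta_0+Z_i^\top\gamma(U_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $|\rho_0|<1$, $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$ and $U_i\in[0,1]$. The regressor $d_i$ is endogenous, and $\omega_i$ is a vector of instruments of fixed length.

DLT take $d_i=\sum_jw_{ij}y_j$ and also assume independent observations. If $w_{ii}=0$, these requirements together make $d_i$ independent of itself, hence constant. One of them must be dropped. We cover both choices by writing
\begin{equation}\label{lag}
d_i=\mu_i+\sum_{j=1}^ng_{ij}\varepsilon_j
\end{equation}
with a nonrandom matrix $G=(g_{ij})$.
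\begin{itemize}
\item In the \emph{independent case}, $G=0$ and $d_i=\mu_i$ is any regressor, possibly dependent on $\varepsilon_i$. This is the setting in which DLT argue.
\item In the \emph{spatial case}, $d_i=\sum_jw_{ij}y_j$, and the covariates and instruments are held fixed. Solving \eqref{model} gives \eqref{lag} with $G=W(I-\rho_0W)^{-1}$ and $\mu_i=\sum_jg_{ij}\{X_j^\top\beta_0+Z_j^\top\gamma(U_j)\}$.
\end{itemize}

\section{The method}

\subsection{Instrumental Variable Quantile Regression Estimator}

Let $\pi(u)$ be the vector of normalized B-splines of order $h+1$ with $k_n$ quasi-uniform internal knots, multiplied by $(k_n+h+1)^{1/2}$. This factor only changes the units of the spline coefficients $\Theta=(\theta_1^\top,\dots,\theta_q^\top)^\top$. Put
$$
x_i=(X_i^\top,\ Z_i^\top\otimes\pi(U_i)^\top,\ \omega_i^\top)^\top\in\mathbb R^m,\qquad \eta=(\beta^\top,\Theta^\top,\zeta^\top)^\top,
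$$
so that $m\asymp k_n+h+1$. The B-splines sum to one and at most $h+1$ of them are nonzero at any point, whence $\|\pi(u)\|^2\asymp m$. With $\psi_\tau(e)=\tau-I(e<0)$ and $\rho_\tau(e)=e\psi_\tau(e)$, let
$$
R_{IV}(\rho,\eta)=\sum_{i=1}^n\rho_\tau(y_i-\rho d_i-x_i^\top\eta).
$$
\begin{itemize}
\item Step 1: For each $\rho$, let $\hat\eta(\rho)$ be any minimizer of $R_{IV}(\rho,\cdot)$, and let $\hat\zeta(\rho)$ be its last block.
\item Step 2: Let $\hat\rho$ minimize $\hat\zeta(\rho)^\top\hat A\hat\zeta(\rho)$, up to $o_p(1/n)$, over $[-1,1]$ or over a grid of mesh $o(n^{-1/2})$ covering it. Here $\hat A$ converges in probability to a positive definite matrix $A$.
\item Step 3: Read $\hat\beta$ and $\hat\Theta$ from $\hat\eta(\hat\rho)$. Set $\hat\vartheta=(\hat\rho,\hat\beta^\top,\hat\Theta^\top)^\top$ and $\hat\gamma_l(u)=\pi(u)^\top\hat\theta_l$.
\end{itemize}

\subsection{Asymptotic theory}

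The letters $c$ and $C$ denote positive constants that do not depend on $i$ or $n$ and may change from line to line. Norms are Euclidean or spectral.

\medskip\noindent\textbf{Assumption 1}

(i) With $V_i=(X_i,Z_i,U_i,\omega_i,\mu_i)$, the pairs $(V_i,\varepsilon_i)$ are independent. The quantities $\sum_j|g_{ij}|$, $\E\varepsilon_i^2$ and $n^{-1}\sum_i\E\mu_i^2$ are at most $C$.

(ii) $P(\varepsilon_i<0\mid X_i,Z_i,U_i,\omega_i)=\tau$.

(iii) Given $V_i$, the error $\varepsilon_i$ has a density $f_i\le C$ with $|f_i(e)-f_i(0)|\le C|e|$.

\medskip\noindent\textbf{Assumption 2}

For some $r\ge1$, the target spline coefficients $\Theta_0=(\theta_{0l})$ satisfy
$$
b_n:=\max_l\sup_u|\gamma_l(u)-\pi(u)^\top\theta_{0l}|=O(m^{-r}).
$$

Write $\vartheta_0=(\rho_0,\beta_0^\top,\Theta_0^\top)^\top$ and $\eta_0=(\beta_0^\top,\Theta_0^\top,0)^\top$. Let $\bar d_i=d_i-g_{ii}\varepsilon_i$, which is $d_i$ in the independent case, and define
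$$
\bJ_\eta=\frac1n\sum_i\E f_i(0)x_ix_i^\top,\qquad
\bJ_\rho=\frac1n\sum_i\E f_i(0)x_i\bar d_i,\qquad
S=\frac{\tau(1-\tau)}n\sum_i\E x_ix_i^\top .
$$
Let $\bar\bJ_\beta,\bar\bJ_\Theta,\bar\bJ_\zeta$ be the row blocks of $\bJ_\eta^{-1}$. As in DLT, put
\begin{gather*}
H=\bar\bJ_\zeta^\top A\bar\bJ_\zeta,\qquad K=(\bJ_\rho^\top H\bJ_\rho)^{-1}\bJ_\rho^\top H,\qquad M=I-\bJ_\rho K,\\
L_1=\bar\bJ_\beta M,\qquad L_2=\bar\bJ_\Theta M,\qquad J=(K^\top,L_1^\top,L_2^\top).
\end{gather*}

\noindent\textbf{Assumption 3}

(i) The eigenvalues of $\bJ_\eta$ and $S$ lie in $[c,C]$, and $\bJ_\rho^\top H\bJ_\rho\ge c$.

(ii) Let $\bar R=n^{-1}\E R_{IV}$. For each $\rho\in[-1,1]$, the function $\bar R(\rho,\cdot)$ has a minimizer $\eta^*(\rho)$, with last block $\zeta^*(\rho)$, such that $\chi_n:=\|\eta^*(\rho_0)-\eta_0\|\le C$ and
\begin{gather}
\bar R(\rho,\eta)-\bar R(\rho,\eta^*(\rho))\ge c\|\eta-\eta^*(\rho)\|^2\quad\text{if }\|\eta-\eta^*(\rho)\|\le c/\sqrt m,\label{curv}\\
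c|\rho-\rho_0|\le\|\zeta^*(\rho)-\zeta^*(\rho_0)\|\le\|\eta^*(\rho)-\eta^*(\rho_0)\|\le C|\rho-\rho_0|.\label{ident}
\end{gather}

The last assumption is a Lindeberg condition. It holds automatically for i.i.d.\ data and fixed knots. Put
$$
s_n=\sqrt{\frac mn},\qquad Y_i=1+\|x_i\|+|\mu_i|+\sum_{j\ne i}|g_{ij}\varepsilon_j|,\qquad
\kappa(s)=\frac1n\sum_i\E\,Y_i^2\min(1,sY_i).
$$

\noindent\textbf{Assumption 4}

There are index sets $\mathcal N_i\ni i$ of size at most $N_n$, with each index lying in at most $N_n$ of them, such that
$$
mN_n^2\kappa(s_n)\to0,\qquad m^{3/2}\alpha_n\log n\to0,\qquad\text{where }\alpha_n^2=\max_i\sum_{j\notin\mathcal N_i}g_{ij}^2 .
$$

\begin{thm}[Uniform Convergence]\label{th1}
Under Assumptions 1--4,
\begin{gather*}
\|\hat\vartheta-\vartheta_0\|=O_p(s_n+\chi_n)+o_p(b_n/\sqrt m),\\
\max_l\sup_u|\hat\gamma_l(u)-\gamma_l(u)|=O_p(m/\sqrt n+b_n+\sqrt m\,\chi_n).
\end{gather*}
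Moreover, $\chi_n=O(b_n)$ whenever $\sqrt m\,b_n\to0$.
\end{thm}

The proof in DLT starts from the premise that $\vartheta_0$ solves the population problem, that is, $\chi_n=0$. Under that premise Theorem \ref{th1} gives consistency, and it gives their uniform rate $O_p(m^{-r})$ when $m^{2r+2}=O(n)$. Example 1 shows that this rate requires some restriction on $m$.

\begin{thm}[Asymptotic Distribution]\label{th2}
Let Assumptions 1--4 hold and $\sqrt n\,b_n\to0$. Then
\begin{equation}\label{bahadur}
\Big\|\sqrt n(\hat\vartheta-\vartheta_0)-J^\top\frac1{\sqrt n}\sum_{i=1}^nx_i\psi_\tau(\varepsilon_i)\Big\|\stackrel{P}{\to}0 .
\end{equation}

(i) For any nonrandom nonzero vectors $\lambda=\lambda_n$,
$$
\frac{\sqrt n\,\lambda^\top(\hat\vartheta-\vartheta_0)}{(\lambda^\top J^\top SJ\lambda)^{1/2}}\stackrel{d}{\to}N(0,1).
$$

(ii) Let $L_2^{(l)}$ be the rows of $L_2$ that correspond to $\theta_l$, and let $L_3^{(l)}=\pi(u)^\top L_2^{(l)}$. For each $l$ and $u$ we have $L_3^{(l)}SL_3^{(l)\top}\asymp m$ and
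$$
\frac{\sqrt n(\hat\gamma_l(u)-\gamma_l(u))}{(L_3^{(l)}SL_3^{(l)\top})^{1/2}}\stackrel{d}{\to}N(0,1).
$$

In particular, if the knots are fixed and $\bJ_\eta,\bJ_\rho,S$ converge, then, with the matrices replaced by their limits,
$$
\sqrt n(\hat\vartheta-\vartheta_0)\stackrel{d}{\to}N(0,J^\top SJ),\qquad
\sqrt n(\hat\gamma_l(u)-\gamma_l(u))\stackrel{d}{\to}N(0,L_3^{(l)}SL_3^{(l)\top}).
$$
\end{thm}

The last display is the conclusion of Theorem 3.2 of DLT. They form $L_3^{(l)}$ from the rows $Z_{il}\pi(U_i)^\top$, which belong to the fitted values $Z_{il}\hat\gamma_l(U_i)$. The row that belongs to $\hat\gamma_l(u)$ is $\pi(u)^\top$.

\medskip\noindent\textit{Remark 1}. Consider the setting of DLT: i.i.d.\ observations, fixed knots and no spline error. We read their density and quantile restriction conditionally, as their covariance formula requires. Our $\bJ_\eta,\bJ_\rho,S$ are then their limit matrices, and Assumption 3(i) is their Assumption 3(iii). Their $O(\sqrt n)$ bounds on sample maxima amount to finite second moments, by the Borel--Cantelli lemma. Assumption 4 then holds with $N_n=1$ and $\alpha_n=0$, by dominated convergence.

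Assumption 3(ii) comes from their rank conditions on $\Phi=-\partial\bar R/\partial\eta$, where the compact parameter set is understood to contain the path $\eta^*$ in its interior. A continuous nonsingular $\partial\Phi/\partial\eta$ gives \eqref{curv} and the continuity of $\eta^*$. At a zero of $\zeta^*$, implicit differentiation and the full rank of $\partial\Phi/\partial(\rho,\beta,\Theta)$ show that $\eta^*$ is differentiable and $\zeta^{*\prime}\ne0$. By compactness, \eqref{ident} holds as soon as $\rho_0$ is the only zero.

With one instrument this uniqueness is automatic. Cramer's rule writes $\zeta^{*\prime}$ at a zero, up to a fixed sign, as the ratio of the two Jacobian determinants. Neither changes sign on the connected parameter set, so all zeros are crossed in the same direction and there is only one. With several instruments we assume uniqueness in place of their condition that the image of $\Phi$ be simply connected, which serves only that purpose.

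\medskip\noindent\textit{Remark 2}. Suppose that the covariates, the instruments, $\mu_i$ and $\E|\varepsilon_i|^3$ are bounded. Then $\kappa(s_n)=O(m^2/\sqrt n)$, and Assumption 4 holds in each of the following cases.
\begin{itemize}
\item $G=0$ and $m^6=o(n)$.
\item $|g_{ij}|\le Ce^{-c|i-j|}$ and $m^6\log^4n=o(n)$. Take $\mathcal N_i=\{j:|i-j|\le C\log n\}$.
\item $G$ has bounded absolute row and column sums and $m^{18}\log^{12}n=o(n)$. Take $\mathcal N_i=\{i\}\cup\{j:|g_{ij}|>(m\log n)^{-3}\}$, so that $N_n=O((m\log n)^3)$ and $\alpha_n^2=O((m\log n)^{-3})$.
\end{itemize}
For cubic splines and $r=4$, the first two cases allow $n^{1/8}\ll k_n\ll n^{1/6}$ in Theorem \ref{th2}, up to logarithms.

\section{Illustration}

\textit{Example 1 (growing knots)}. Let $\tau=1/2$, $\rho_0=0$, $\beta_0=1$, $Z_i=1$ and $\gamma=0$, with standard normal errors. Group the units in blocks of four. The units of a block share one value of $U$, and these values are equally spaced in $[0,1]$. Within each block let $X=(1,0,-1,0)^\top$, and let $W$ exchange units 1 and 2, and units 3 and 4. Use the instrument $\omega=WX$ and cubic splines with $k_n\asymp n^{1/7}$ equally spaced knots.

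Here $G=W$, $\mu_i=\omega_i$, $N_n=2$ and $\alpha_n=b_n=0$. The three blocks of the design are orthogonal and $\bar\bJ_\zeta\bJ_\rho=1$, so Assumption 3(i) follows from the $L^2$ stability of B-splines (Schumaker, 1981). The residual at $(\rho,\eta)$ is normal with mean $-\rho\omega_i-x_i^\top(\eta-\eta_0)$ and variance $1+\rho^2$. Hence $\eta^*(\rho)=(1,0,\dots,0,-\rho)^\top$, and Assumption 3(ii) holds because $\|x_i\|\le C\sqrt m$.

By Theorem \ref{th2}(ii), $\hat\gamma(u)-\gamma(u)$ has exact order $\sqrt{m/n}\asymp n^{-3/7}$. Thus $\sqrt n(\hat\gamma(u)-\gamma(u))$ has no limit law. The error is also not $O_p(k_n^{-r})$ for $r=4$, although $\gamma$ is smooth. The same calculation applies to i.i.d.\ data with $U_i$ uniform, $X_i$ and $\omega_i$ independent random signs, and $d_i-\omega_i$ an independent standard normal variable.

\medskip\noindent\textit{Example 2 (fixed knots)}. Suppose that the knots are fixed and that $\hat\gamma_l(u)\to\gamma_l(u)$ in probability for every $u$. The coefficients of a spline are linear functions of its values at finitely many points. So $\hat\theta_l$ converges, and $\gamma_l$ is itself a spline with those knots. For fixed knots, the absence of spline error is therefore necessary for part (ii).

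\section{Conclusion}

The limit law of the spline IVQR estimator follows from one bound on the nonlinear part of the check loss and two uses of convexity. For fixed knots this proves the theorem of DLT, with the repairs and readings stated above. The same proof covers spatial dependence and growing knots. We do not claim that the growth conditions of Remark 2 are sharp, and we have not treated the rank score tests of DLT.

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

For the setting of Remark 1, the reader may take $m$ fixed, $N_n=1$ and $g_{ij}=\nu_i=\Delta_i=b_n=\chi_n=0$ throughout.

Write $\rho=\rho_0+t$, $\eta=\eta_0+\delta$ and $v=(t,\delta)$. The $i$th residual is $\varepsilon_i-a_i$, where
$$
a_i=td_i+x_i^\top\delta-\nu_i,\qquad \nu_i=\sum_lZ_{il}\{\gamma_l(U_i)-\pi(U_i)^\top\theta_{0l}\}.
$$
Since $\|\pi\|^2\asymp m$, we have $|\nu_i|\le Cb_n\|x_i\|/\sqrt m$. Assumptions 1(i) and 3(i) give $n^{-1}\sum_i\E Y_i^2\le Cm$ and $n^{-1}\sum_i\E\nu_i^2\le Cb_n^2$. Since $Y_i\ge1$, Assumption 4 gives $ms_n\to0$.

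Let $\phi_i(a)=(a\,\mathrm{sgn}\,\varepsilon_i-|\varepsilon_i|)_+$. This function is 1-Lipschitz and vanishes for $|a|\le|\varepsilon_i|$. Checking the two signs of $\varepsilon_i$ shows that $\rho_\tau(\varepsilon_i-a)=\rho_\tau(\varepsilon_i)-a\psi_\tau(\varepsilon_i)+\phi_i(a)$. Hence $\hat\delta(t)=\hat\eta(\rho_0+t)-\eta_0$ minimizes the convex function
\begin{equation}\label{crit}
\delta\mapsto F(t,\delta)-\Psi^\top\delta,\qquad\text{where }F(v)=\frac1n\sum_i\phi_i(a_i),\quad\Psi=\frac1n\sum_ix_i\psi_\tau(\varepsilon_i).
\end{equation}
The vector $\Psi$ has mean zero and covariance $S/n$, so $\|\Psi\|=O_p(s_n)$. Also, $\bar F=\E F$ differs from $\bar R$ by a function of $t$ alone.

We first state two lemmas. The first is the classical contraction bound.

\begin{lem}\label{lem1}
Let the pairs $(\varepsilon_i,z_i)$, for $i$ in a finite set, be independent, where the $z_i$ are square integrable random vectors. Then
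$$
\E\sup_{\|w\|\le s}\Big|\sum_i\{\phi_i(z_i^\top w)-\E\phi_i(z_i^\top w)\}\Big|\le4s\Big(\sum_i\E\|z_i\|^2\Big)^{1/2}.
$$
\end{lem}

\noindent\textbf{Proof.} Replace each mean by an independent copy, using Jensen's inequality, and multiply the symmetric differences by independent random signs $\sigma_i$. This bounds the left side by $2\E\sup_w|\sum_i\sigma_i\phi_i(z_i^\top w)|$. The sum is symmetric and vanishes at $w=0$, so the bound is at most $4\E\sup_w\sum_i\sigma_i\phi_i(z_i^\top w)$. For any bounded function $Q$,
\begin{align*}
\sum_{\sigma=\pm1}\sup_w\{Q(w)+\sigma\phi_i(z_i^\top w)\}
&\le\sup_{w,w'}\{Q(w)+Q(w')+|z_i^\top(w-w')|\}\\
&=\sum_{\sigma=\pm1}\sup_w\{Q(w)+\sigma z_i^\top w\}.
\end{align*}
So the $\phi_i$ can be removed one at a time. What remains is $4s\,\E\|\sum_i\sigma_iz_i\|\le4s(\sum_i\E\|z_i\|^2)^{1/2}$. \hfill$\square$

\begin{lem}\label{lem2}
Under Assumptions 1--4, for every fixed $C_0$,
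$$
e_n:=\sup_{\|v\|\le C_0}\frac{|F(v)-\bar F(v)|}{(\|v\|+s_n+b_n)^2}=o_p(1/m).
$$
\end{lem}

\noindent\textbf{Proof.} Fix $s\ge s_n+b_n$ and consider $\|v\|\le s$. The remote part of $d_i$ is $\Delta_i=\sum_{j\notin\mathcal N_i}g_{ij}(\varepsilon_j-\E\varepsilon_j)$, and $\E\Delta_i^2\le C\alpha_n^2$. We have $a_i=z_i^\top w+t\Delta_i$, where
$$
z_i=(d_i-\Delta_i,\ x_i^\top,\ -\nu_i/s)^\top,\qquad w=(t,\delta^\top,s)^\top,\qquad\|w\|\le2s .
$$
Let $I_i$ be the indicator of $|\varepsilon_i|\le2s(\|z_i\|+|\Delta_i|)$. Then
\begin{equation}\label{small}
\E I_i\|z_i\|^2\le C\,\E Y_i^2\min(1,sY_i),\qquad \E I_i|\Delta_i|\le Cs\,\E Y_i|\Delta_i| .
\end{equation}
To see this, note that $\|z_i\|+|\Delta_i|\le C(Y_i+|\varepsilon_i|)$. If $s$ is below a small constant, $I_i=1$ therefore forces $|\varepsilon_i|\le CsY_i$ and $\|z_i\|\le CY_i$. Given $V_i$ and the other errors, the first of these events has probability at most $C\min(1,sY_i)$. For larger $s$, use $I_i\le1\le Y_i$ and $\E\varepsilon_i^2\le C$.

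Replacing $\phi_i(a_i)$ by $\phi_i(z_i^\top w)$ changes it by at most $sI_i|\Delta_i|$. By \eqref{small} and the Cauchy--Schwarz inequality, the average of these bounds has mean at most $Cs^2\alpha_n\sqrt m$. Next, $\phi_i(z_i^\top w)$ is unchanged when $z_i$ is replaced by $\tilde z_i=z_iI(|\varepsilon_i|\le2s\|z_i\|)$, and \eqref{small} gives $\sum_i\E\|\tilde z_i\|^2\le Cn\kappa(s)$.

The pair $(\varepsilon_i,\tilde z_i)$ depends only on the pairs $(V_j,\varepsilon_j)$ with $j\in\mathcal N_i$. Each $\mathcal N_i$ meets fewer than $N_n^2$ of the others. A greedy assignment thus splits the indices into at most $N_n^2$ classes, in each of which the $\mathcal N_i$ are disjoint. Apply Lemma \ref{lem1} to each class and add the results by the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{ball}
\frac1{s^2}\,\E\sup_{\|v\|\le s}|F(v)-\bar F(v)|\le C\alpha_n\sqrt m+CN_n\sqrt{\frac{\kappa(s)}{ns^2}} .
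\end{equation}

For each $v$, some $s=2^js_n$ with $j\ge0$ lies between $\|v\|+s_n+b_n$ and twice that number. Only $O(\log n)$ values of $j$ occur, and $\kappa(2^js_n)\le2^j\kappa(s_n)$. Summing \eqref{ball} over these values,
$$
m\,\E e_n\le Cm^{3/2}\alpha_n\log n+CN_n\sqrt{m\kappa(s_n)}\sum_{j\ge0}2^{-j/2}\to0 .
$$
\hfill$\square$

Both proofs below use the following fact. If a convex function is larger everywhere on a sphere than at its centre, then all its minimizers lie inside the sphere.

\subsection*{1\quad Proof of Theorem \ref{th1}}

Let $\delta^*(t)=\eta^*(\rho_0+t)-\eta_0$ and $w_t=|t|+s_n+b_n+\chi_n$. By \eqref{ident}, $\|\delta^*(t)\|\le\chi_n+C|t|$, which is bounded. Take $C_0$ large in Lemma \ref{lem2} and put
$$
\ell_t=C_1(\|\Psi\|+\sqrt{e_n}\,w_t)+s_n .
$$
Then $\sup_t\sqrt m\,\ell_t\to0$ in probability, so with probability tending to one \eqref{curv} applies on all the spheres $\|\delta-\delta^*(t)\|=\ell_t$. On such a sphere the function \eqref{crit} exceeds its value at the centre by at least
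$$
c\ell_t^2-\|\Psi\|\ell_t-Ce_n(w_t^2+\ell_t^2)\ge(c-C_1^{-1}-CC_1^{-2}-Ce_n)\ell_t^2 .
$$
This is positive when $C_1$ is a large constant and $e_n$ is small. Hence, with $T_n=s_n+\chi_n+\sqrt{e_n}\,b_n$,
\begin{equation}\label{global}
\|\hat\delta(t)-\delta^*(t)\|\le O_p(T_n)+o_p(1)|t|\qquad\text{uniformly in }t .
\end{equation}

Let $\hat t=\hat\rho-\rho_0$, and let $t_0=o(n^{-1/2})$ be the admissible value of $t$ nearest to zero. A subscript $\zeta$ denotes the last block. Step 2 gives
\begin{equation}\label{compare}
\|\hat\delta_\zeta(\hat t)\|\le O_p(1)\|\hat\delta_\zeta(t_0)\|+o_p(n^{-1/2}),
\end{equation}
and the right side is $O_p(T_n)$ by \eqref{global}. Using \eqref{ident} and then \eqref{global} again,
$$
c|\hat t|\le\|\delta^*_\zeta(\hat t)\|+\chi_n\le O_p(T_n)+o_p(1)|\hat t| .
$$
So $\hat t=O_p(T_n)$, and then $\|\hat\delta(\hat t)\|=O_p(T_n)$. This is the first claim. The second follows from $\|\pi(u)\|\le C\sqrt m$.

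Finally, $0\le\phi_i(a)\le|a|I(|\varepsilon_i|\le|a|)$. Together with \eqref{curv} and convexity, this yields
$$
c\min(\chi_n,c/\sqrt m)^2\le\bar F(0,0)-\bar F(0,\delta^*(0))\le\frac Cn\sum_i\E\nu_i^2\le Cb_n^2,
$$
which proves the last claim. \hfill$\square$

\subsection*{2\quad Proof of Theorem \ref{th2}}

Now $b_n=o(n^{-1/2})$, so Theorem \ref{th1} gives $\hat t=O_p(s_n)$.

\medskip\noindent\emph{Expansion of Step 1.} Fix $C_2$ and let $\|v\|\le C_2s_n$. Write the residual as $c_i\varepsilon_i-\bar a_i$, where $c_i=1-tg_{ii}=1+O(s_n)$ and $\bar a_i=t\bar d_i+x_i^\top\delta-\nu_i$. Note that $|\bar a_i|\le Cs_nY_i$. By Assumption 1(iii), the mean of $\phi_i(a_i)$ given $V_i$ and the other errors is
$$
\int_0^{\bar a_i/c_i}(\bar a_i-c_ie)f_i(e)\,de=\tfrac12f_i(0)\bar a_i^2+O\big(s_n^2Y_i^2\min(1,s_nY_i)\big).
$$
The expected remainders average to $O(s_n^2\kappa(s_n))=o(1/n)$. By Lemma \ref{lem2}, $F-\bar F=o_p(s_n^2/m)=o_p(1/n)$. So, uniformly for $\|v\|\le C_2s_n$, the function \eqref{crit} equals
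$$
\tfrac12\delta^\top\bJ_\eta\delta-\delta^\top(\Psi+\bar\nu-\bJ_\rho t)+(\text{terms free of }\delta)+o_p(1/n),
$$
where $\bar\nu=n^{-1}\sum_i\E f_i(0)x_i\nu_i$. Testing against unit vectors and using the Cauchy--Schwarz inequality gives $\|\bar\nu\|\le Cb_n$ and $\|\bJ_\rho\|\le C$.

The quadratic has its minimum at $\bJ_\eta^{-1}(\Psi+\bar\nu-\bJ_\rho t)=O_p(s_n)$. For any fixed $\epsilon>0$, it rises by at least $c\epsilon^2/n$ at distance $\epsilon/\sqrt n$ from that point, and this dominates the remainder. Since $C_2$ is arbitrary, convexity shows that for every random $t=O_p(s_n)$,
\begin{equation}\label{local}
\|\hat\delta(t)-\bJ_\eta^{-1}(\Psi-\bJ_\rho t)\|=o_p(n^{-1/2}).
\end{equation}

\noindent\emph{Expansion of Step 2.} The vector $\bar\bJ_\zeta\Psi$ has fixed length, mean zero and covariance $O(1/n)$. So it and $K\Psi$ are $O_p(n^{-1/2})$. Since $\|\bar\bJ_\zeta\bJ_\rho\|\ge c$, \eqref{compare} and \eqref{local} give $\hat t=O_p(n^{-1/2})$. For any $t=O_p(n^{-1/2})$, the criterion of Step 2 equals, up to $o_p(1/n)$,
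$$
(\Psi-\bJ_\rho t)^\top H(\Psi-\bJ_\rho t)=\bJ_\rho^\top H\bJ_\rho\,(t-K\Psi)^2+(\text{terms free of }t).
$$
Comparing $\hat t$ with the admissible value nearest to $K\Psi$ yields $\hat t=K\Psi+o_p(n^{-1/2})$. Then \eqref{local} gives $\|\hat\delta(\hat t)-\bJ_\eta^{-1}M\Psi\|=o_p(n^{-1/2})$, and \eqref{bahadur} follows.

\medskip\noindent\emph{Normality.} Let $\Gamma$ consist of $\bJ_\rho$ followed by the $(\beta,\Theta)$ columns of $\bJ_\eta$. The matrix $K$ annihilates those columns and $K\bJ_\rho=1$, so $J^\top\Gamma=I$. Both $J$ and $\Gamma$ have bounded norm. Hence $\sigma^2:=\lambda^\top J^\top SJ\lambda\asymp\|\lambda\|^2$.

By \eqref{bahadur}, the ratio in (i) is within $o_p(1)$ of $\sum_i\psi_\tau(\varepsilon_i)x_i^\top J\lambda/(\sigma\sqrt n)$. The summands are independent and centred, their variances sum to one, and they are bounded by $CY_i/\sqrt n$. For $0<\epsilon\le1$,
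$$
\frac1n\sum_i\E Y_i^2I(Y_i>\epsilon\sqrt n)\le\kappa(s_n)/\epsilon\to0 .
$$
Lindeberg's central limit theorem now gives (i).

For (ii), let $\lambda$ equal $\pi(u)$ in the block of $\theta_l$ and zero elsewhere. Then $\sigma^2=L_3^{(l)}SL_3^{(l)\top}\asymp m$, and the spline error contributes at most $\sqrt n\,b_n/\sigma\to0$. The statements for fixed knots follow by the Cram\'er--Wold device. \hfill$\square$

\end{document}
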